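\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\Leak}{\mathrm{Leak}}
\newcommand{\Cover}{\mathrm{Cover}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\coNPpoly}{\mathsf{coNP/poly}}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{The Cost of Hiding Runtime in Pure Differential Privacy:\\ Black-Box Bounds and a Conditional Separation\\ for the Exponential Mechanism}
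\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact samplers for the exponential mechanism satisfy $\epsilon$-differential privacy, but their runtime is random and may be observed. Several particular samplers can be protected against this side channel. We ask whether every efficient one can. Assuming subexponential hardness of the decision linear problem and $\NP\not\subseteq\coNPpoly$, the answer is no. We construct a family of exponential mechanisms with an exact sampler whose runtime has polynomial expectation and the same distribution on every database. Yet no efficient algorithm whose output and runtime are jointly pure differentially private has nontrivial utility on the whole family, even with a different output distribution, a much larger $\epsilon$, and any polynomial sample size. Under these assumptions, pure privacy in expected polynomial time is therefore strictly more powerful than pure privacy in worst-case polynomial time. We also determine, without assumptions, the cost of hiding runtime in a black-box way. For samplers with a finite output space $\cY$ and a bounded $j$th runtime moment, $j\ge2$, the worst-case overhead is $|\cY|^{1/j}$ up to a factor $O(n^{2/j})$, when the privacy parameters are fixed and the sample size is $n\ge(2/\epsilon)\ln|\cY|$.
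\end{abstract}

\section{Introduction}
\subsection{Problem setup}

The exponential mechanism \cite{MT07} specifies an $\epsilon$-differentially private ($\epsilon$-DP) distribution and leaves open how to draw from it. An approximate sampler generally gives only $(\epsilon,\delta)$-DP \cite{MASN16}. Seeman, Reimherr and Slavkovi\'c \cite{SRS21} remove the $\delta$ by perfect simulation with an artificial atom \cite{LDL14}. Their sampler has a random runtime, which is a second release about the data. They give a variant that makes the number of proposals independent of the data, argue that privacy guarantees trade off against runtime, and pose the masking of total runtime as a problem for future work.

The usual defense is to stop at a deadline and to wait for the deadline after finishing early. Stopping brings $\delta$ back, and $\delta$ is what the exact sampler was built to avoid. Other defenses use the structure of a particular sampler. This leaves a general question. If a task can be solved with $\epsilon$-DP in expected polynomial time, can it still be solved efficiently with pure DP when the adversary has a clock?

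\subsection{Contributions}

Call an algorithm \emph{timing-private} if the pair formed by its output and its runtime is DP. Our results are the following.
\begin{enumerate}
\item We answer the question negatively, assuming subexponential hardness of the decision linear problem and $\NP\not\subseteq\coNPpoly$ (Theorem~\ref{thm:main}). The counterexample is a family of exponential mechanisms with an efficiently computable $0/1$ loss and an efficiently samplable base measure. Its exact sampler, \texttt{CoverPerfect}, has a data-independent runtime distribution with polynomial mean. The lower bound covers all efficient timing-private algorithms, whatever distribution they sample.
\item Under the same assumptions, pure DP in expected polynomial time does not imply pure DP in worst-case polynomial time, with any polynomial increase in sample size (Corollary~\ref{cor:strict}).
\item Without assumptions, we find the cost of masking a sampler that is available as a black box (Theorem~\ref{thm:bb}). If $\cY$ is finite and the $j$th runtime moment is bounded, $j\ge 2$, the worst-case overhead is $|\cY|^{1/j}$ up to a factor $O(n^{2/j})$, for fixed privacy parameters and $n\ge(2/\epsilon)\ln|\cY|$. The new part is the lower bound.
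\end{enumerate}

\subsection{Related literature}

Haeberlen et al.\ \cite{HPN11} demonstrated timing attacks on DP systems, and Balcer and Vadhan \cite{BV18} argued for worst-case time bounds partly on that account. Joint privacy of output and runtime is studied by Awan and Rao \cite{AR23}, who protect rejection samplers, and by Ratliff and Vadhan \cite{RV24}. The closest negative results are those of Ben Dov et al.\ \cite{BDNT23}. They give an efficient algorithm whose output distribution cannot be reproduced efficiently without a timing leak, and they prove limits on timing-resistant pure DP for unbounded ranges. Our setting has a fixed public sample size and a finite range, and the competing algorithm may choose any output distribution.

Our upper bound combines a deadline with the known device of mixing in a uniform output to remove a very small $\delta$; see Lin et al.\ \cite{LWMW25}. Our exact sampler has a fast approximate branch and a rare expensive correction, a design used by G\"obel et al.\ \cite{GLMP24}.

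The separation borrows several tools. Signed records were used for hardness of DP by Dwork et al.\ \cite{DNRRV09}. Bun, Chen and Vadhan \cite{BCV16} used the task of releasing a witness-indistinguishable proof about a signed record to separate computational from statistical DP. Bun et al.\ \cite{BGH23} used rerandomizable encryption to separate DP from replicability. We use the conditional disclosure technique of Aiello et al.\ \cite{AIR01}, the idea from Kalai et al.\ \cite{KKS18} of hiding a witness except on a rare undetectable event, and Groth--Sahai proofs \cite{GS08}. We also use Drucker's direct product theorem \cite{Dru13}, which is what lets us distinguish expected from worst-case time. To our knowledge, that distinction has not previously been shown to affect which tasks can be solved efficiently with pure DP.

\section{Methods}
\subsection{Notation}

Databases $X,X'\in\cX^n$ are adjacent if they differ in one record. The size $n$ is public.

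\begin{definition}[Privacy \cite{DMNS06,AR23,RV24}]
Let an algorithm run on $X$ have output $Y_X$ and runtime $T_X$. It is $(\epsilon,\delta)$-DP if $\p(Y_X\in E)\le e^\epsilon\,\p(Y_{X'}\in E)+\delta$ for all adjacent $X,X'$ and all events $E$. It is $(\epsilon,\delta)$-timing-private if the same holds for the pair $(Y_X,T_X)$. We omit $\delta$ when it is $0$.
\end{definition}

\begin{definition}[Exponential mechanism \cite{MT07}]
For a loss $\ell:\cY\times\cX\to\{0,1\}$ and a base measure $\nu$ on $\cY$, the exponential mechanism is the $\epsilon$-DP family
\[
\mu_X(y)\propto\exp\Big(-\frac{\epsilon}{2}\sum_{i=1}^n\ell(y,x_i)\Big)\,\nu(y).
\]
The population loss of $y$ under a distribution $D$ is $\E_{x\sim D}\,\ell(y,x)$.
\end{definition}

We write $\|T\|_j\triangleq(\E T^j)^{1/j}$. Both lower bounds use timing privacy in one way only. Replacing the output by a failure symbol whenever the runtime passes a deadline is a post-processing of $(Y_X,T_X)$. Hence \emph{a timing-private algorithm stays DP, with the same parameters, when it is stopped at any fixed deadline}.

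\subsection{Black-box masking}

A \emph{wrapper} receives the confidential database and has access to a sampler $\cM$. It may start independent runs of $\cM$ on any databases in $\cX^n$, advance any run by one step, or idle for one step. Each step costs one unit of time, and the wrapper's own computation is free. It sees the output of a run when that run finishes. Let $\mathcal C_j$ be the class of $\epsilon$-DP samplers from $\cX^n$ to $\cY$ with $\E T_X^j\le2$ for every $X$. The constant $2$ only fixes the unit of time, so the wrapper's runtime measures its overhead.

\begin{theorem}[Cost of black-box masking]\label{thm:bb}
Let $\cY$ be finite and $\epsilon>0$.
\begin{enumerate}
\item Let $j\ge1$ and $\gamma\in(0,1)$. There is a wrapper with the fixed runtime
\[
t_0=\Big\lceil \bar T\,\big(|\cY|\coth(\epsilon/2)/\gamma\big)^{1/j}\Big\rceil
\]
such that, for every $\epsilon$-DP sampler $\cM$ with $\sup_X\|T_X\|_j\le\bar T$, the wrapper is $\epsilon$-timing-private and its output is within total variation distance $2\gamma$ of that of $\cM$.
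\item Let $j\ge2$, $\epsilon'\ge0$ and $n\ge(2/\epsilon)\ln|\cY|$, and suppose
\[
B\triangleq\Big\lfloor\big(|\cY|/(300\,e^{\epsilon'}n^2)\big)^{1/j}\Big\rfloor\ge2 .
\]
There is a finite $\cX$ with the following property. If a wrapper is $\epsilon'$-timing-private and within total variation distance $1/8$ of $\cM$ on every database, for every $\cM\in\mathcal C_j$, then its expected runtime exceeds $B/4$ for some $\cM\in\mathcal C_j$ and some database.
\end{enumerate}
\end{theorem}

\begin{proof}
(Sketch; the full proof is in Appendix~\ref{app:bb}.) For the first part, stop at $t_0$ and mix in a uniform output. For the second, let $\cM$ return a uniform entry of a secret list of random labels. Most labels are common to all records, and each record also owns one label. An owned label is returned quickly if its owner is present and slowly otherwise. A fast wrapper cannot tell the two kinds of label apart, so it occasionally releases an owned one. Once the owner is removed, it can only guess that label.
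\end{proof}

Theorem~\ref{thm:bb} says nothing about algorithms that read the sampler's code, or that solve the task by other means. To rule those out, we need outputs that are slow to produce for a computational reason, and a leak that cannot be engineered away.

\subsection{Computational tools}\label{s:tools}

From here on, algorithms are Turing machines with fair coins and $\lambda$ is the size parameter. We use groups $\G$ of prime order $p$ with a generator $g$ and a nondegenerate bilinear pairing on $\G\times\G$. For a matrix $M$ over $\Z_p$, write $[M]$ for the entrywise power $g^M$. Set
\[
A=\begin{pmatrix}a_1&0\\0&a_2\\1&1\end{pmatrix},\qquad
\ve=\begin{pmatrix}0\\0\\1\end{pmatrix},\qquad
\zeta=\begin{pmatrix}-1/a_1\\-1/a_2\\1\end{pmatrix},
\]
with $a_1,a_2$ uniform in $\Z_p\setminus\{0\}$. Then $\zeta^\top A=0$ and $\zeta^\top\ve=1$.

\begin{assumption}[Subexponential decision linear \cite{BBS04}]\label{as:dlin}
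There are $c>0$ and a sequence of such groups $\G_\kappa$ of order at least $2^\kappa$, with unique recognizable encodings and operations of cost $\poly(\kappa)$, for which the following holds for large $\kappa$. No circuit of size $2^{\kappa^c}$ distinguishes $([A],[Ar])$ from $([A],[r'])$ with advantage above $2^{-\kappa^c}$, where $r\in\Z_p^2$ and $r'\in\Z_p^3$ are uniform.
\end{assumption}

\begin{assumption}\label{as:ph}
$\NP\not\subseteq\coNPpoly$. (This holds unless the polynomial hierarchy collapses.)
\end{assumption}

Throughout, let
\[
N\triangleq2^\lambda,\qquad K\triangleq2^{\lambda^2+\lambda},\qquad
\theta\triangleq\frac{N-1}{K+N-1}\le2^{-\lambda^2},\qquad \eta\triangleq2^{-\lambda^3}.
\]

\paragraph{Encryption and signatures.}
With public key $[A]$, define $\Enc(m)=[Ar+m\ve]$ for uniform $r\in\Z_p^2$. Every $[v]\in\G^3$ encrypts exactly one plaintext, namely $\zeta^\top v$, and $\Enc(m)$ is uniform on the encryptions of $m$. The entrywise product of two ciphertexts encrypts the sum of their plaintexts, and it is a fresh encryption if one factor is fresh and independent of the other. The holder of $\zeta$ can test whether a ciphertext encrypts a given value.

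Assumption~\ref{as:dlin} gives subexponentially secure one-way functions, and therefore subexponentially secure signatures \cite{Rom90}, with deterministic verification that always accepts honest signatures. We take all security parameters to be large enough polynomials in $\lambda$ that $p>K$ and that, for every polynomial-size circuit family and all large $\lambda$:
\begin{itemize}
\item[(E)] encryptions of two chosen plaintexts are distinguished with advantage at most $\eta$;
\item[(S)] given signatures on chosen messages, a signature on a new message is found with probability at most $\eta$.
\end{itemize}

\paragraph{Proofs.}
For $b\in\{0,1\}$, a \emph{mode-$b$ key} is $[U]$ with $U=(A\mid Ar+b\ve)\in\Z_p^{3\times3}$. Its last column is $\Enc(b)$, so by (E) the two modes are distinguished with advantage at most $\eta$. The next lemma is a form of the Groth--Sahai system \cite{GS08}. We prove it in Appendix~\ref{app:gs} because we need the exact distribution of the proofs.

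\begin{lemma}\label{lem:gs}
For a Boolean circuit $R(\text{statement},\text{witness})$ there are an integer $q\ge1$, a set $\mathcal P$ of proofs equal to a Cartesian power of $\G$, and a prover and a deterministic verifier that use $[U]$. The integer $q$, the proof length and both runtimes are polynomial in $\lambda$ and the size of $R$. Moreover:
\begin{enumerate}
\item In mode $1$, for every statement, exactly a fraction $p^{-9q}$ of $\mathcal P$ is accepted. Given any witness, the prover returns a uniform accepted proof.
\item In mode $0$, a witness can be computed in polynomial time from $\zeta$ and any accepted proof.
\end{enumerate}
Here the prover's uniform draws from $\Z_p$ are counted as given.
\end{lemma}

\paragraph{Puzzles.}
Let $k=128\lambda^3$. A \emph{puzzle} $\Phi$ is a list of $k$ Boolean formulas, each described by $\lambda$ bits, together with the number $s$ of them that are satisfiable. A \emph{solution} gives satisfying assignments for $s$ of the formulas. Exhaustive search finds one in time $2^\lambda\poly(\lambda)$. The next lemma is a version of Drucker's theorem \cite{Dru13}; Appendix~\ref{app:puzzle} has a short proof.

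\begin{lemma}\label{lem:puzzle}
Under Assumption~\ref{as:ph}, for every polynomial-size family of randomized circuits there are infinitely many $\lambda$ with a puzzle that the circuit solves with probability less than $\eta$.
\end{lemma}

Thus an algorithm with polynomial \emph{expected} time can solve every puzzle with probability $\theta$, while an algorithm with a polynomial deadline cannot guarantee the much smaller probability $\eta$.

\subsection{An exponential mechanism that cannot be masked}\label{s:construction}

An \emph{instance} $I$ of size $\lambda$ consists of the group, a puzzle $\Phi$, a signature verification key, an encryption key, a ciphertext $w=\Enc(-\tau^*)$ with $\tau^*\in\{0,\dots,K-1\}$, and a separately generated mode-$1$ key $[U]$. The instance is public. The value $\tau^*$ and the secret keys are not part of it.

A record is a pair $x=(u,\sigma)$ with identifier $u\in\{0,\dots,N-1\}$. It is \emph{valid} if $\sigma$ is a signature on $u$. The data distribution $D$ draws a uniform $u$ and signs it. We call such a pair $(I,D)$ a \emph{problem}. Algorithms receive $I$ and a database.

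For an identifier $u$, define two distributions on pairs of ciphertexts $v=(v_1,v_2)$:
\begin{itemize}
\item $\Leak(u)$: draw uniform $\tau\in\{0,\dots,K-1\}$ and $\rho\in\Z_p$, and set $v_1=w\cdot\Enc(\tau)$ and $v_2=v_1^\rho\cdot\Enc(u)$.
\item $\Cover(u)$: draw a uniform identifier $u'\ne u$, and set $v=(\Enc(0),\Enc(u'))$.
\end{itemize}
The plaintexts of $\Leak(u)$ are
\begin{equation}\label{eq:plain}
\big(\tau-\tau^*,\ u+\rho(\tau-\tau^*)\big).
\end{equation}
Their law is free of $u$ unless $\tau=\tau^*$, in which case they equal $(0,u)$. We chose $\theta$ so that $(1-\theta)/K=\theta/(N-1)$. Therefore the mixture
\begin{equation}\label{eq:mix}
\nu_0\triangleq(1-\theta)\Leak(u)+\theta\,\Cover(u)
\end{equation}
gives the same weight to the plaintexts $(0,u')$ for all $N$ identifiers $u'$. Given their plaintexts, the two ciphertexts are always independent fresh encryptions. So \emph{$\nu_0$ does not depend on $u$}.

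Let $R$ be the circuit with statement $v$ that accepts a witness of either of two kinds:
\begin{itemize}
\item a \emph{puzzle witness}, which is a solution of $\Phi$;
\item a \emph{record witness}, which is a valid record $(u,\sigma)$ together with values of $\tau$, $\rho$ and the encryption coins for which $\Leak(u)$ produces $v$.
\end{itemize}
An output is a pair $y=(v,\pi)\in\cY\triangleq\G^6\times\mathcal P$. It is \emph{accepted} if the verifier of Lemma~\ref{lem:gs} accepts $\pi$ for $v$. The base measure is $\nu\triangleq\nu_0\times\mathrm{Unif}(\mathcal P)$, which can be sampled from $I$ alone in expected polynomial time. The loss is
\[
\ell(y,x)\triangleq\begin{cases}0&\text{if $y$ is accepted and $x$ is valid, or $y$ is rejected and $x$ is invalid,}\\1&\text{otherwise.}\end{cases}
\]
Under $D$, accepted outputs have population loss $0$ and all others have population loss $1$. Put $a=p^{-9q}$ and $\beta=e^{\epsilon/2}$. On a database with $m$ valid records, $\mu_X$ gives the accepted outputs total mass
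\begin{equation}\label{eq:omega}
\omega(m)\triangleq\frac{a\beta^{2m-n}}{a\beta^{2m-n}+1-a}.
\end{equation}

\begin{algorithm}[t]
\KwIn{Instance $I$ and database $X$ with $m$ valid records}
\KwResult{$Y\sim\mu_X$}
Draw $Y\sim\nu(\cdot\mid\text{rejected})$ by rejection sampling, and draw $S\sim\mathrm{Bernoulli}(\theta)$\;
\lIf{$S=1$}{solve $\Phi$ by exhaustive search}
\uIf{$m\ge1$}{
Let $(u,\sigma)$ be the first valid record. With probability $\omega(m)$, replace $Y$ by $(v,\pi)$, where\\
\quad if $S=0$: $v\sim\Leak(u)$, and $\pi$ is proved with the record witness\;
\quad if $S=1$: $v\sim\Cover(u)$, and $\pi$ is proved with the puzzle witness\;
}
\ElseIf{$S=1$}{
With probability $\omega(0)/\theta$, replace $Y$ by $(v,\pi)$, where $v\sim\nu_0$ and $\pi$ is proved with the puzzle witness\;
}
Release $Y$\;
\caption{\texttt{CoverPerfect} (padding is described in Appendix~\ref{app:main})}
\label{alg:cover}
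\end{algorithm}

\begin{theorem}[\texttt{CoverPerfect} and the separation]\label{thm:main}
Suppose Assumptions~\ref{as:dlin} and~\ref{as:ph} hold, and fix $\epsilon>0$ with $e^{\epsilon/2}$ rational. The problems defined above have the following properties.
\begin{enumerate}
\item For every instance and every $X\in\cX^n$, Algorithm~\ref{alg:cover} samples exactly from $\mu_X$, and so is $\epsilon$-DP. The law of its runtime does not depend on $X$, and $\E T_X\le\|T_X\|_\lambda\le\poly(\lambda,n)$.
\item There is a polynomial $n_0$ such that, for $n\ge n_0(\lambda)$ and $X\sim D^n$, its output has population loss $0$ with probability at least $1-2^{-\lambda}$.
\item Let $\cA$ be any algorithm, possibly with advice of polynomial length, and let $n=n(\lambda)$ and $t=t(\lambda)$ be any positive polynomials. For infinitely many $\lambda$ there is a problem $(I,D)$ of size $\lambda$ on which at least one of the following fails:
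\begin{enumerate}
\item[(a)] $\cA(I,\cdot)$ is $(3\lambda^2,\,2^{-2\lambda^2})$-timing-private on $\cX^n$;
\item[(b)] for $X\sim D^n$, with probability at least $1/t$, $\cA(I,X)$ halts within $t$ steps and returns an element of $\cY$ with population loss less than $1$.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
(Sketch; the full proof is in Appendix~\ref{app:main}.) Exactness follows from \eqref{eq:mix}, because proofs carry no information about their witnesses. The search is rare enough to be cheap on average.

For the lower bound, stop $\cA$ at time $t$ and switch $[U]$ to mode $0$, so that witnesses can be extracted. Puzzle witnesses and forged records appear only with probability $\poly(\lambda)\,\eta$. So nearly every accepted output comes from $\Leak(u)$ for an identifier $u$ in the database, with coins chosen by $\cA$. Since $\tau^*$ is hidden, these coins have $\tau=\tau^*$ about once in $K$ times, and then the plaintexts are $(0,u)$. Without the record of $u$, an accepted output with these plaintexts has probability $\poly(\lambda)\,\eta$. The ratio is far larger than (a) allows.
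\end{proof}

Three remarks are in order. First, the output of \texttt{CoverPerfect} is $\epsilon$-DP and its runtime is $0$-DP. Privacy of the two releases separately is thus compatible with the strongest failure of joint privacy, in which no efficient replacement exists. Second, condition (a) is weak. It follows from $\epsilon'$-timing privacy for any $\epsilon'\le3\lambda^2$. It also follows if $(Y_X,T_X)$ satisfies R\'enyi DP of order $2$ with parameter $\lambda^2$, since that implies $(\lambda^2+\ln(1/\delta),\delta)$-DP for all $\delta\in(0,1)$ \cite{Mir17}. Third, by Markov's inequality, every algorithm with polynomial expected runtime and inverse polynomial success probability satisfies (b) for some $t$.

\begin{corollary}\label{cor:strict}
Under the hypotheses of Theorem~\ref{thm:main}, none of the following exists for this family of problems:
\begin{enumerate}
\item an $\epsilon'$-DP algorithm, for any constant $\epsilon'$, with polynomial sample size and worst-case polynomial runtime, that attains population loss less than $1$ with inverse polynomial probability;
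\item a sampler for $\mu_X$ with total variation error $\alpha$ and worst-case runtime $\poly(\lambda,n,\log(1/\alpha))$;
\item an exact sampler for $\mu_X$ with polynomial expected runtime whose output, on each database, is independent of its runtime.
\end{enumerate}
\end{corollary}

\section{Examples}
\subsection{Outputs of $d$ bits: geometric tails and bounded variance}

Let $\cY=\{0,1\}^d$, and fix $\epsilon$, $\epsilon'$ and $\gamma$. A rejection sampler whose acceptance probability is at least $p_0$ on every database has $\|T_X\|_j\le1+j/p_0$ for integers $j$, with time counted in proposals. Taking $j=d$ in Theorem~\ref{thm:bb} gives a fixed runtime of $O(d/p_0)$ proposals with no loss in $\epsilon$.

If we know only that the runtime has bounded mean and variance, the same theorem gives overhead $O(2^{d/2})$. It also shows that $\Omega(2^{d/2}/n)$ is necessary once $n\ge2d/\epsilon$. For such $n$, polynomial in $d$, and for $j\ge2$, the class $\mathcal C_j$ can be masked with overhead polynomial in $d$ exactly when $j=\Omega(d/\log d)$. A bound on any fixed number of moments is therefore of little use to a generic defense.

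\subsection{Perfect samplers with a rare correction}

Suppose an exact $\epsilon$-DP sampler finishes by a fixed deadline except with probability $\theta$. The proof of Theorem~\ref{thm:bb} shows that the slow branch can be replaced by a uniform output with probability $\gamma$ whenever $\theta\le\gamma\tanh(\epsilon/2)/|\cY|$. In \texttt{CoverPerfect} the slow branch is rare enough to pay for its search, but much more frequent than $1/|\cY|$. The separation occurs in this intermediate range.

The example also bears on sampling itself. The samplers in part 3 of Corollary~\ref{cor:strict} are the interruptible ones, in the sense of Fill \cite{Fill98}. G\"obel et al.\ \cite{GLMP24} note that perfect sampling in expected polynomial time yields approximate sampling in time polynomial in $\log(1/\alpha)$ for self-reducible problems, and that the general implication is unclear. Under our assumptions it fails when the approximate sampler must have a worst-case time bound.

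\section{Discussion}

Exact sampling is often used to obtain pure privacy in exchange for a random runtime. Under Assumptions~\ref{as:dlin} and~\ref{as:ph}, this exchange cannot always be undone. For some tasks, efficient pure privacy is available when the runtime is secret and unavailable when it is observed. Claims of efficient pure DP should accordingly say which notion of runtime they use, and analyses of exact samplers should report tail bounds along with means.

\subsection{Limitations}

The problems in Theorem~\ref{thm:main} are built from cryptography, and the theorem makes no claim about common statistical losses or about the samplers of \cite{SRS21}. Hardness is worst-case over instances and holds for infinitely many sizes. Exactness requires a correctly formed instance, which we do not claim can be checked efficiently. The lower bound, for its part, asks for privacy only on correctly formed instances.

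The separation concerns zero or extremely small $\delta$. Stopping \texttt{CoverPerfect} at a suitable polynomial deadline and padding gives $(\epsilon,O(2^{-\lambda^2}))$-timing privacy. Finally, the two bounds of Theorem~\ref{thm:bb} match only for $j\ge2$. For $1\le j<2$ we have only the lower bound inherited from $j=2$.

\subsection{Future research}

It would be useful to know whether the separation holds for a natural loss, or for improper PAC learning, and whether one of the two assumptions can be dropped. The exact black-box cost when only the mean runtime is bounded is also open.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:bb}}\label{app:bb}

\paragraph{Part 1.}
The wrapper runs $\cM$ on $X$ for $t_0$ steps, idling if the run finishes early and taking a fixed element of $\cY$ if it does not finish. With probability $\gamma$ it then replaces the result by a uniform element of $\cY$. By Markov's inequality,
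\[
\p(T_X>t_0)\le\alpha\triangleq\gamma\tanh(\epsilon/2)/|\cY| .
\]
Let $P_X$ and $Q_X$ be the output laws of $\cM$ and the wrapper. Then $Q_X(y)$ is within $\alpha$ of $(1-\gamma)P_X(y)+\gamma/|\cY|$. For adjacent $X,X'$ this gives
\[
Q_X(y)-e^\epsilon Q_{X'}(y)\le(1+e^\epsilon)\alpha-(e^\epsilon-1)\gamma/|\cY|=0 .
\]
The runtime is constant, so the wrapper is $\epsilon$-timing-private. Its total variation distance from $P_X$ is at most $\gamma+\alpha\le2\gamma$.

\paragraph{Part 2: the sampler.}
Fix $\bot\in\cY$, and let $\cY'=\cY\setminus\{\bot\}$ and $H=\lceil16nB^j\rceil\le17nB^j$. By the definition of $B$,
\begin{equation}\label{eq:Ysize}
|\cY'|\ge16\,e^{\epsilon'}nH .
\end{equation}
Take $\cX=\{0,1,\dots,B|\cY|\}$. Draw independent uniform secrets $\xi_1,\dots,\xi_n\in\cX\setminus\{0\}$ and independent uniform labels $\Lambda_1,\dots,\Lambda_{n+H}\in\cY'$. Call the indices above $n$ \emph{common}. Call position $i$ of a database \emph{valid} if $x_i=\xi_i$.

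On a database with $m$ valid positions, let $f(m)=\beta^{2m-n}/(1+\beta^{2m-n})$, where $\beta=e^{\epsilon/2}$. With probability $1-f(m)$, the sampler $\cM$ returns $\bot$ in one step. Otherwise it draws a uniform index $J\in\{1,\dots,n+H\}$ and returns $\Lambda_J$. This takes one step if $J$ is a valid position, or if $J$ is common and $m\ge1$. It takes $B$ steps in all other cases.

Changing $m$ by one changes $f(m)$ and $1-f(m)$ by factors of at most $e^\epsilon$, so $\cM$ is $\epsilon$-DP. The condition on $n$ gives $f(0)=1-f(n)\le1/|\cY|$. A run is slow with probability at most $\max\{n/H,f(0)\}\le B^{-j}$. Hence $\cM\in\mathcal C_j$ for every choice of secrets and labels.

Suppose the wrapper always has expected runtime at most $B/4$. Let $W$ be the wrapper modified to return $\bot$ if its runtime reaches $B$. Then $W$ is $\epsilon'$-DP, and its output is determined by fewer than $B$ steps, during which no slow run finishes. Number the runs in the order of their first steps, and draw their indices $J_1,\dots,J_B$ in advance. The probabilities below include the choice of secrets and labels.

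\paragraph{Part 2: the database $\xi=(\xi_1,\dots,\xi_n)$.}
Here $W$ outputs one of the labels with probability at least $f(n)-1/8-1/4\ge1/2$. Given the execution, the labels at indices that no run has returned are still independent and uniform. So the probability that $W$ outputs a label that no run returned is at most $(n+H)/|\cY'|\le1/8$.

Let $C$ be the event that $J_1,\dots,J_B$ are common and distinct. Since $j\ge2$,
\[
\p(C^c)\le\frac{B^2}{2H}+\frac{Bn}{H}\le\frac1{16}.
\]
For $r\le B$ and $i\le n$, let $F_{r,i}$ be the event that position $i$ is valid in the database of run $r$, that this run returns a label, and that $W$ outputs that label. A fast run that returns a label has some valid position. Therefore
\[
\sum_{r,i}\p(F_{r,i}\cap C)\ge\frac12-\frac18-\frac1{16}\ge\frac14 .
\]

Let $C_{r,i}$ be the event that $J_r=i$ and the other $B-1$ indices are common and distinct. These events are disjoint, and $\p(C_{r,i})=\p(C)/(H-B+1)\ge\p(C)/H$. Under both $C$ and $C_{r,i}$, the labels $\Lambda_{J_1},\dots,\Lambda_{J_B}$ are independent and uniform. Couple the two conditional experiments by using the same sequence of labels, the same secrets, and the same remaining coins. They agree until run $r$ starts. If position $i$ is valid in that run, they agree to the end. Hence $\p(F_{r,i}\mid C_{r,i})=\p(F_{r,i}\mid C)$. On $F_{r,i}\cap C_{r,i}$ the output is $\Lambda_i$, so
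\begin{equation}\label{eq:bblow}
\sum_{i=1}^n\p(W(\xi)=\Lambda_i)\ge\sum_{r,i}\p(F_{r,i}\cap C_{r,i})\ge\frac1{4H}.
\end{equation}

\paragraph{Part 2: the adjacent databases.}
Let $\xi^{(i)}$ be $\xi$ with entry $i$ replaced by $0$. Run $W(\xi^{(i)})$ against a modified sampler that never counts position $i$ as valid. This execution is independent of $(\xi_i,\Lambda_i)$. It agrees with the real execution unless some run has $\xi_i$ in position $i$, which has probability at most $B/(B|\cY|)$. Thus $\p(W(\xi^{(i)})=\Lambda_i)\le2/|\cY'|$.

Apply $\epsilon'$-DP for each fixed choice of secrets and labels, and average. By \eqref{eq:Ysize}, the left side of \eqref{eq:bblow} is at most $2ne^{\epsilon'}/|\cY'|\le1/(8H)$. This is a contradiction. \qed

\subsection{Proof of Lemma~\ref{lem:gs}}\label{app:gs}

Write $R$ with NAND gates, give its wires the variables $z_1,\dots,z_L$, and put $z_0=1$. Impose the equation $z_i^2=z_iz_0$ for every wire, and $z_lz_0=z_0^2-z_iz_h$ for every gate with inputs $i,h$ and output $l$. Fix the statement wires to their bits and the output wire to $1$ by equations $z_iz_0=b_iz_0^2$. This gives $q$ equations of the form
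\[
\sum_{i,h}\Gamma_{ih}z_iz_h=0
\]
with known coefficients in $\Z_p$, and $q$ does not depend on the statement. Their solutions are exactly the accepting computations of $R$ on the statement.

A proof consists of $[c_i]\in\G^3$ for $1\le i\le L$, and of $[\Pi],[\Theta]\in\G^{3\times3}$ for each equation. With $c_0=\ve$, the verifier uses the pairing to check, for each equation, that
\begin{equation}\label{eq:ver}
\sum_{i,h}\Gamma_{ih}\,c_ic_h^\top=U\Pi+\Theta U^\top .
\end{equation}
The prover sets $r_0=0$, draws uniform $r_1,\dots,r_L\in\Z_p^3$, and draws an independent uniform $Z\in\Z_p^{3\times3}$ for each equation. It computes, in the exponent,
\[
c_i=z_i\ve+Ur_i,\qquad
\Pi=\sum_{i,h}\Gamma_{ih}\,r_ic_h^\top+ZU^\top,\qquad
\Theta=\sum_{i,h}\Gamma_{ih}\,z_i\,\ve\,r_h^\top-UZ .
\]
This needs only $[U]$. The proof is accepted, because
\[
U\Pi+\Theta U^\top=\sum_{i,h}\Gamma_{ih}\big(Ur_ic_h^\top+z_i\ve(c_h-z_h\ve)^\top\big)
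=\sum_{i,h}\Gamma_{ih}\,c_ic_h^\top-\Big(\sum_{i,h}\Gamma_{ih}z_iz_h\Big)\ve\ve^\top .
\]

In mode $1$, $\det U=a_1a_2\ne0$. For any choice of the $c_i$ and of $\Theta$, exactly one $\Pi$ satisfies \eqref{eq:ver}. The accepted fraction is therefore $p^{-9q}$. The prover's $c_i$ and matrices $\Theta$ are jointly uniform, so its proof is uniform among the accepted ones.

In mode $0$, $\zeta^\top U=0$. Multiplying \eqref{eq:ver} by $\zeta^\top$ on the left and $\zeta$ on the right shows that $z_i=\zeta^\top c_i$ solves all the equations, with $z_0=1$. Each $z_i$ is a bit, so it can be read from $[\zeta^\top c_i]$. \qed

\subsection{Proof of Lemma~\ref{lem:puzzle}}\label{app:puzzle}

Suppose a polynomial-size circuit solves every puzzle with probability at least $\eta$, for all large $\lambda$. Let $S_1\subset\{0,1\}^\lambda$ be the satisfiable formulas and let $S_0$ be the other strings. Given $k$ strings, guess $s\in\{0,\dots,k\}$ uniformly, run the circuit, and answer $1$ in exactly those positions where it returns a satisfying assignment. The resulting circuit $C$ decides all $k$ strings correctly with probability at least $\eta/(k+1)\ge q_0\triangleq2^{-2\lambda^3}$, on every input. We build polynomial-size nondeterministic circuits for $S_0$, contrary to Assumption~\ref{as:ph}.

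A \emph{context} $\chi$ is a position $i$ together with inputs for the other $k-1$ positions. Let $G_\chi(\phi)$ be the probability that $C$, with $\phi$ in position $i$, answers positions $1,\dots,i-1$ correctly and answers $0$ in position $i$. Define $h_\chi(\phi)=\ln(G_\chi(\phi)+q_0/64)$.

\medskip\noindent\emph{Claim. For all distributions $D_0$ on $S_0$ and $D_1$ on $S_1$, some context has $\E_{D_0}h_\chi-\E_{D_1}h_\chi\ge3$.}

\medskip
For a bit string $b$ of length $l\le k$, draw the $k$ inputs independently, input $r$ from $D_{b_r}$ if $r\le l$ and from $D_1$ otherwise. Set
\[
F(b)=\E\,\ln\p(\text{the first $l$ answers are correct}\mid\text{inputs}).
\]
The empty string has $F=0$, and always $F\ge\ln q_0>-k/64$. Hence some $b$, of length $i-1<k$, has both $F(b0)$ and $F(b1)$ at least $F(b)-1/64$. Otherwise we could extend the empty string $k$ times and lose more than $1/64$ each time.

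Draw a context with position $i$ from the input distribution associated with $b$. For $\phi\sim D_0$, the correct answer is $0$, so
\[
\E h_\chi(\phi)\ge F(b0)\ge F(b)-1/64 .
\]
For $\phi\sim D_1$, let $P\ge q_0$ be the probability, given the inputs, that the first $i-1$ answers are correct. The first $i$ answers are then correct with probability $P-G_\chi(\phi)$. The variable $\Delta=\ln\big(P/(P-G_\chi(\phi))\big)$ is nonnegative and has mean $F(b)-F(b1)\le1/64$. Also $G_\chi(\phi)=P(1-e^{-\Delta})\le P\Delta$. By Jensen's inequality,
\[
\E h_\chi(\phi)\le\E\ln P+\E\ln(\Delta+1/64)\le F(b)-\ln32 .
\]
Since $\ln32-1/64>3$, some context satisfies the claim.

\medskip
By the minimax theorem, there is one distribution on contexts with $\E[h_\chi(\phi_0)-h_\chi(\phi_1)]\ge3$ for all $(\phi_0,\phi_1)\in S_0\times S_1$. The scores lie in an interval of length $O(\lambda^3)$. By Hoeffding's inequality and a union bound over at most $4^\lambda$ pairs, there are contexts $\chi_1,\dots,\chi_M$, with $2\lambda+5\le M\le\poly(\lambda)$, whose average gap is at least $2$ for every pair. So the product
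\[
\prod_{r=1}^M\frac{G_{\chi_r}(\phi)+q_0/64}{2}
\]
is larger at every $\phi_0\in S_0$ than at every $\phi_1\in S_1$, by a factor of at least $e^{2M}\ge2^{2\lambda+5}$.

With the contexts and their correct answers hardwired, this product is the acceptance probability of a polynomial-size randomized circuit on input $\phi$. Let $V_\phi$ be its set of accepting coin strings, which is nonempty. By the gap, there is an integer $d$ with $|V_\phi|\le2^{d-\lambda-2}$ on $S_1$ and $|V_\phi|\ge2^{d+\lambda+2}$ on $S_0$.

Take a uniformly random affine map over $\mathbb F_2$ from coin strings to $\mathbb F_2^d$. For $\phi\in S_1$, it has a zero in $V_\phi$ with probability at most $2^{-\lambda-2}$, by a union bound. For $\phi\in S_0$, it has no zero in $V_\phi$ with probability at most $2^{-\lambda-2}$, by pairwise independence and Chebyshev's inequality. Some fixed map is therefore correct for all $2^\lambda$ strings. A zero of this map in $V_\phi$ is an efficiently checkable certificate that $\phi\in S_0$. Thus $\NP\subseteq\coNPpoly$. \qed

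\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Exactness.}
On a database with $m$ valid records, the total loss is $n-m$ for accepted outputs and $m$ for rejected ones. By Lemma~\ref{lem:gs}, every $v$ has the same fraction $a$ of accepted proofs. This gives \eqref{eq:omega} and
\[
\mu_X=\omega(m)\,\nu(\cdot\mid\text{accepted})+(1-\omega(m))\,\nu(\cdot\mid\text{rejected}).
\]
It also shows that $\nu(\cdot\mid\text{accepted})$ is obtained by drawing $v\sim\nu_0$ and then a uniform accepted proof for $v$. The prover supplies such a proof from either kind of witness.

If $m\ge1$, Algorithm~\ref{alg:cover} replaces $Y$ with probability $\omega(m)$, independently of $S$. Given a replacement, $v\sim\nu_0$ by \eqref{eq:mix}. If $m=0$, then $\omega(0)\le a\le1/p\le1/(K+1)\le\theta$. So $\omega(0)/\theta$ is a probability, and the replacement has probability $\omega(0)$ and the correct law. In both cases $Y\sim\mu_X$.

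\paragraph{Runtime.}
The numbers $\theta$, $\omega(0)/\theta$ and $\omega(1),\dots,\omega(n)$ are rational, with a common denominator of $\poly(\lambda,n)$ bits. So every random choice after the initial draw of $Y$ can be made from polynomially many uniform integers whose ranges depend only on $I$ and $n$.

Before reading the data, draw the initial $Y$ and all of these integers, whether or not they will be used. Each integer is drawn by rejection from fair bits, and $Y$ by rejection from $\nu$. Every trial succeeds with probability at least $1/2$. A geometric variable with such a success probability has $\lambda$th norm $O(\lambda)$. The trial counts for the integers are independent of the values drawn, so Minkowski's inequality bounds the $\lambda$th norm of the time for this phase by $\poly(\lambda,n)$.

The rest of the computation is deterministic. Pad it to a fixed length $\poly(\lambda,n)$ if $S=0$, and to a fixed length $2^\lambda\poly(\lambda,n)$ if $S=1$. The runtime is now a function of coins drawn independently of $X$. Finally, $\|2^\lambda S\|_\lambda=2^\lambda\theta^{1/\lambda}\le1$. This proves part 1.

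\paragraph{Utility.}
All records drawn from $D$ are valid, and $1-\omega(n)\le1/(a\beta^n)$. This is at most $2^{-\lambda}$ when $n\ge(2/\epsilon)\ln(2^\lambda p^{9q})$, which is polynomial in $\lambda$. This proves part 2.

\paragraph{Lower bound: the experiments.}
Suppose that (a) and (b) hold for all problems of all large sizes $\lambda$. Let $\cA'$ be $\cA$ stopped after $t$ steps, where a failure to halt counts as a rejected output. Then $\cA'$ is computed by a polynomial-size randomized circuit. On every instance it is $(3\lambda^2,2^{-2\lambda^2})$-DP.

For a puzzle $\Phi$, a bit $b$ and an index $i\in\{0,\dots,n\}$, define an experiment with law $\p^b_i$:
\begin{enumerate}
\item Independently generate signature keys, encryption keys, a uniform $\tau^*$, and a mode-$b$ key $[U]$. Set $w=\Enc(-\tau^*)$. Together with $\Phi$, the public parts form a string $I$.
\item Draw uniformly random distinct identifiers $u_0,\dots,u_n$. For $i=0$, the database consists of signed records with identifiers $u_1,\dots,u_n$. For $i\ge1$, it is the same except that record $i$ has identifier $u_0$. Only identifiers in the database are signed.
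\item Run $\cA'$ on $I$ and the database. If $b=0$ and the output is accepted, extract a witness by Lemma~\ref{lem:gs}.
\end{enumerate}
For $b=1$, the string $I$ is an instance. For $b=0$ it is not, but $\cA'$ is still a well-defined circuit, and we use neither (a) nor (b) in that case.

None of these steps needs a solution of $\Phi$. So the following is a polynomial-size circuit: given $\Phi$, choose $i$ uniformly, run the experiment with $b=0$, and output the extracted witness. By Lemma~\ref{lem:puzzle}, for infinitely many $\lambda$ there is a puzzle with
\begin{equation}\label{eq:nopuzzle}
\p^0_i(\text{a puzzle witness is extracted})\le(n+1)\eta\qquad\text{for all }i .
\end{equation}
Fix these sizes and puzzles, hardwire the puzzles into the reductions below, and let $\lambda$ be large. A record witness whose identifier is not in the database contains a forgery. So (S) gives
\begin{equation}\label{eq:noforge}
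\p^0_i(\text{a record witness with an identifier outside the database is extracted})\le\eta .
\end{equation}

For $1\le i\le n$, let $E_i$ be the event that the output $(v,\pi)$ is accepted and $v$ has plaintexts $(0,u_i)$. Acceptance and the events $E_i$ can be tested with the secret key of the encryption scheme, which is independent of $[U]$. Switching $b$ therefore changes the probability of acceptance, of each $E_i$, or of their union, by at most $\eta$.

\paragraph{Lower bound: a present record leaks.}
An i.i.d.\ sample from $D$ has a repeated identifier with probability at most $n^2/N$. By (b),
\[
\p^1_0(\text{accepted})\ge\frac1t-\frac{n^2}{N}\ge\frac1{2t}.
\]
In the experiment with $b=0$ and $i=0$, let $F$ be the event that a record witness is extracted whose identifier is one of $u_1,\dots,u_n$. Switching modes and using \eqref{eq:nopuzzle} and \eqref{eq:noforge} gives $\p^0_0(F)\ge1/(2t)-(n+3)\eta$.

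On $F$, let $\tau\in\{0,\dots,K-1\}$ be the value in the extracted witness. The events $F$ and $F\cap\{\tau=\tau^*\}$ can be tested without the secret key of the encryption scheme. By (E), replacing $w$ with $\Enc(0)$ changes the probability of each by at most $\eta$. After this replacement, $\tau^*$ is uniform and independent of the rest of the experiment. Hence
\[
\p^0_0(F\cap\{\tau=\tau^*\})\ge\frac{\p^0_0(F)-\eta}{K}-\eta\ge\frac1{2tK}-(n+5)\eta .
\]
Formula \eqref{eq:plain} holds for every choice of $\rho$ and the encryption coins. So $F\cap\{\tau=\tau^*\}$ implies some $E_i$. Switching back to mode $1$, we obtain
\begin{equation}\label{eq:present}
\sum_{i=1}^n\p^1_0(E_i)\ge\frac1{2tK}-(n+6)\eta .
\end{equation}

\paragraph{Lower bound: an absent record does not.}
Let $i\ge1$, and suppose that $E_i$ occurs in the experiment $\p^0_i$. The extracted witness is a puzzle witness or a record witness. In the second case, let $u$ be its identifier. The first plaintext in \eqref{eq:plain} is $0$, so the second is $u$. Since $N<p$, this forces $u=u_i$, which is not in the database. By \eqref{eq:nopuzzle}, \eqref{eq:noforge} and one switch of modes,
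\begin{equation}\label{eq:absent}
\p^1_i(E_i)\le(n+3)\eta .
\end{equation}

\paragraph{Lower bound: conclusion.}
Couple $\p^1_0$ and $\p^1_i$ by using the same keys, instance, identifiers and shared records. Condition on everything except the coins of $\cA'$. Then $E_i$ is a fixed set of outputs and the two databases are adjacent. Apply the privacy of $\cA'$, average, and sum over $i$. By \eqref{eq:present} and \eqref{eq:absent},
\[
\frac1{2tK}-(n+6)\eta\le n\Big(e^{3\lambda^2}(n+3)\eta+2^{-2\lambda^2}\Big).
\]
For large $\lambda$, the left side is at least $2^{-\lambda^2-2\lambda}$ and the right side is at most $2n\,2^{-2\lambda^2}$. This contradiction proves part 3. \qed

\subsection{Proof of Corollary~\ref{cor:strict}}

For part 1, pad the algorithm to its worst-case runtime. It becomes $\epsilon'$-timing-private and contradicts part 3 of Theorem~\ref{thm:main}.

For part 2, take $n=n_0(\lambda)$ and $\alpha=2^{-3\lambda^2}$. A sampler within total variation distance $\alpha$ of an $\epsilon$-DP mechanism on every database is $(\epsilon,(1+e^\epsilon)\alpha)$-DP \cite{MASN16}. After padding, it satisfies (a) for large $\lambda$. It satisfies (b) by part 2 of Theorem~\ref{thm:main}, which is again a contradiction.

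For part 3, stop the sampler at twice the polynomial bound on its mean runtime. It finishes with probability at least $1/2$. By independence, its output given that it finishes has law $\mu_X$. Making up to $\lceil\log_2(1/\alpha)\rceil$ independent attempts gives a sampler of the kind excluded in part 2. \qed

\end{document}
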